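# Active Value Querying to Learn SCMM Set Functions in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of concave functions composed with additive ones (SCMM functions) are a standard model of diminishing returns in machine learning and economics. They include coverage, facility location, budget-additive and cut functions. Such a function may have any number of terms with arbitrary real weights, and the known algorithms for learning it to average additive error $\varepsilon$ take time exponential in a power of $1/\varepsilon$. We show that value queries remove this exponential. Specifically, (i) every bounded SCMM function on $n$ elements can be learned in time $\operatorname{poly}(n,1/\varepsilon)$ from $\operatorname{poly}(1/\varepsilon)\log n$ queries, chosen offline and without a prior; (ii) for an arbitrary bounded target and any product distribution, polynomial time suffices to come within $\varepsilon$ of the best bounded SCMM fit; and (iii) both the choice of queries and the choice of objective matter. Achieving the same from random subsets would give a polynomial-time learner for decision trees, while closing the gap between the upper and lower SCMM completions requires $2^{\Omega(n)}$ queries.

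## 1 Introduction

Set functions describe the worth of a bundle of goods, a team of workers or a group of features. A single evaluation may require an experiment or a training run, so one would like to predict all $2^n$ values from a few. This calls for structure, and the usual assumption is that the elements are not complements. Within the resulting hierarchy of subadditive, XOS and submodular functions, many objectives used in practice belong to the smaller class of SCMM functions [2, 3].

Černý, Sychrovský, Úradník and Černý [1] recently asked how a budget of value queries should be spent when the goal is small total additive error. They measure progress by the *divergence*, the distance between the largest and smallest values consistent with the answers. Among SCMM functions, they derive completions for those with a single concave term. Their query selection uses a prior and takes exponential time, and in their experiments it outperforms random selection.

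Additive error has also been studied in learning theory. For monotone submodular functions with values in $[0,1]$, average error $\varepsilon$ requires $2^{\Omega(\varepsilon^{-2/3})}$ value queries [4]. Hence no class from the submodular functions upward can be learned in time $\operatorname{poly}(n,1/\varepsilon)$. Coverage functions can [7]. For general SCMM functions, the best running time we know of is the bound $2^{\tilde O(\varepsilon^{-4/5})}n^2$ that Feldman and Vondrák [5, 6] prove for all submodular functions. Other query algorithms need a short representation of the target. Those for multiplicity automata [8] apply when there are few terms with small integer weights, and the algorithm of [9] is exponential in the number of linear forms. The algorithm of [10] for shallow networks depends on the width and queries arbitrary points of $\mathbb R^n$. For agnostic learning of a single ReLU or halfspace with queries in Gaussian space, the running time of [11] is $\operatorname{poly}(n)2^{\operatorname{poly}(1/\varepsilon)}$. This leaves the following question.

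> *Can well-chosen value queries approximate every SCMM function, however many terms it has, in time polynomial in $n$ and $1/\varepsilon$?*

Our main result, Theorem 5, is that they can, and that $\operatorname{poly}(1/\varepsilon)\log n$ offline queries suffice. Theorem 6 drops every structural assumption on the target and competes with its best SCMM approximation. Two lower bounds delimit these results. Theorem 3 shows that the divergence stays bounded away from zero after exponentially many queries, so it can overstate the cost of learning exponentially. Theorem 9 gives evidence that random subsets cannot replace chosen ones.

The algorithm never recovers the concave terms. We show that an SCMM function is a mixture of product functions with bounded total weight, and we find one small subspace that accounts for the correlation of the target with all product functions at once. The procedure combines the paired queries of Kushilevitz and Mansour [13] with the successive spectral truncation used for tensor trains [14] and in quantum tomography [15]. The closest precedent is the agnostic learner for matrix product states of Bakshi et al. [16], which uses copies of a quantum state. Our procedure can be viewed as a classical counterpart that needs only value queries.

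## 2 Preliminaries and Problem Formulation

Let $N=\{1,\dots,n\}$ with $n\ge2$. We identify $S\subseteq N$ with its indicator vector $x$ and write $w(S)=\sum_{i\in S}w_i$.

**Definition 1.** A set function is *SCMM* if it is a finite sum
$$f(S)=a_\pm(S)+\sum_t g_t(a_t(S)),$$
where $a_\pm$ is additive, each $a_t$ is additive and non-negative, and each $g_t$ is concave and non-decreasing with $g_t(0)=0$. The class is denoted by $\mathbb{SCMM}^n$.

This is the class of [1]. It is a convex cone of submodular functions, not all of them monotone. Only finitely many values of each $g_t$ matter, so we may take $g_t$ piecewise linear. We may also drop its monotonicity, because $a_\pm$ absorbs linear terms.

A *product distribution* $P$ includes each element $i$ independently with a known probability $p_i\in(0,1)$. We write $\langle f,g\rangle=\mathbb E_{S\sim P}[f(S)g(S)]$ and $\|f\|_p=(\mathbb E_{S\sim P}|f(S)|^p)^{1/p}$. Unless stated otherwise, $P$ is uniform. In that case $\|f-h\|_1$ is the total additive error divided by $2^n$, and it is at most $\|f-h\|_2$.

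**Definition 2** (after [1]). Let $f\in\mathbb{SCMM}^n$, and let $\mathcal K\subseteq2^N$ contain $\emptyset$, $N$ and the singletons. The *upper* and *lower completions* $\overline f_{\mathcal K}(S)$ and $\underline f_{\mathcal K}(S)$ are the supremum and infimum of $g(S)$ over all $g\in\mathbb{SCMM}^n$ that agree with $f$ on $\mathcal K$. The *divergence* is $\Delta_f(\mathcal K)=\|\overline f_{\mathcal K}-\underline f_{\mathcal K}\|_1$.

**Definition 3.** A *querying algorithm* obtains values $f(S)$ on subsets of its choice and outputs a function $h\colon2^N\to\mathbb R$. It is *offline* if it draws all its subsets before seeing any answer, from a distribution that does not depend on $f$. An *online* algorithm may use earlier answers.

Running time counts real arithmetic operations, including square roots. Every time bound below also bounds the time to evaluate $h$. Accuracy parameters lie in $(0,1/2]$. All proofs are in Appendix A.

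## 3 Structure and Completions of SCMM Functions

We first establish the property that makes SCMM functions learnable, and then show that their completions nevertheless remain far apart.

### 3.1 Mixtures of product functions

**Definition 4.** Let $\mathcal P$ be the set of *product functions* $x\mapsto\prod_i\phi_i(x_i)$, where $\phi_i\colon\{0,1\}\to\mathbb C$ and $|\phi_i|\le1$. Let $\mathcal P_J$ consist of those for which $\phi_i$ is constant whenever $i\notin J$. The *product norm* $\|g\|_\otimes$ is the least $B$ with $g\in B\cdot\operatorname{conv}\mathcal P$.

**Proposition 1.** *If $f\in\mathbb{SCMM}^n$ takes values in $[-1,1]$, then $\|f\|_\otimes\le97$.*

The proof expands each concave term in complex exponentials, as in Barron's treatment of shallow networks [17]. The bound does not depend on $n$, on the number of terms or on the weights. It holds even when large concave terms are nearly cancelled by $a_\pm$.

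### 3.2 Upper and lower completions

For $A\subseteq N$ let $Q_A(S)=\binom{|S\cap A|}{2}$, and put $Q=Q_N$. Both of our lower bounds perturb the coverage function
$$f_0(S)=\frac{|S|}{n}-\frac{Q(S)}{2n^2}.$$
Its marginal values are at least $1/(2n)$, and $f_0(N)\le7/8$. Hiding an oscillation under a concave function is an idea from [4]. The next proposition does so within the SCMM class.

**Proposition 2.** *Let $w\in\{0,\dots,q\}^N$ vanish outside $A$, and let $\psi\colon\mathbb Z\to[-1,1]$. Then $\psi(w(S))-\psi(0)-4q^2Q_A(S)$ is SCMM.*

By averaging such perturbations over many scales, we hide a bump of constant height at a typical subset.

**Theorem 3.** *There is a constant $c>0$ such that the following hold for all large $n$.*

1. *Every $\mathcal K$ as in Definition 2 with $|\mathcal K|\le e^{n/200}$ has $\Delta_{f_0}(\mathcal K)\ge c$.*
2. *For every randomized online algorithm making at most $e^{n/200}$ queries, there is a monotone $f\in\mathbb{SCMM}^n$ with values in $[0,1]$ for which $\max_S|f(S)-h(S)|\ge c$ with probability at least $1/2-o(1)$.*

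Part 1 concerns one fixed function, so neither a prior nor online selection helps. An efficient method must therefore aim at the average error itself.

## 4 Computing an Approximation from Queried Subsets

We now describe one offline procedure, Sweep, and derive all our algorithms from it. Pseudocode is in Appendix B.

### 4.1 The offline sweep

The input is a function $F\colon2^N\to[-1,1]$, a partition of $N$ into possibly empty blocks $N_1,\dots,N_b$, and a set $J$ with at most one element in each block. In the basic case, the blocks are singletons and $J=N$.

After $j$ steps, Sweep holds an orthonormal basis of a space $V_j$ of functions of the first $j$ blocks, with $\dim V_j\le r$. Taking in the next block at most doubles the dimension. Sweep then queries pairs of random subsets that are independent on the blocks taken in so far and identical on the remaining ones. The answers estimate how much of $F$ lies along each direction of the enlarged space, and the $r$ heaviest directions are kept. Finally, Sweep estimates the orthogonal projection $\Pi F$ of $F$ onto $V_b$.

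**Proposition 4.** *Let $P$ be a product distribution and $\eta\in(0,1]$. Sweep runs in time $\operatorname{poly}(n,b,1/\eta)$. It makes $O(b^5/\eta^8)$ queries, whose distribution depends on neither $F$ nor $J$. Its output $h$ and the quantity $\omega=\sup_{g\in\mathcal P_J}|\langle F-\Pi F,g\rangle|$ satisfy*
$$\mathbb E\,\omega^2\le\eta^2,\qquad \mathbb E\,\|h-\Pi F\|_2^2\le\eta^2. \tag{1}$$
*Moreover, for each $B\ge1$ there is a random variable $Z\ge0$ with $\mathbb EZ\le2\sqrt{B\eta}$ such that*
$$\|F-h\|_2\le\|F-g\|_2+Z\quad\text{for all real }g\in B\cdot\operatorname{conv}\mathcal P_J. \tag{2}$$

### 4.2 Learning SCMM functions

Propositions 1 and 4 already give a polynomial algorithm with $O(n^5/\varepsilon^{16})$ queries. Since the queries do not depend on $J$, we can also restrict attention to the influential elements after the answers have arrived.

**Theorem 5.** *There is an offline algorithm that makes $\operatorname{poly}(1/\varepsilon)\log n$ queries, runs in time $\operatorname{poly}(n,1/\varepsilon)$ and, for every $f\in\mathbb{SCMM}^n$ with values in $[-1,1]$, returns $h$ with*
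$$\|f-h\|_1\le\|f-h\|_2\le\varepsilon$$
*with probability at least $2/3$.*

### 4.3 Arbitrary targets and other error measures

A function obtained from measurements is unlikely to be exactly SCMM, and then it may have no SCMM completion. Our guarantee survives in this case.

**Theorem 6.** *Let $P$ be a product distribution, $p\in\{1,2\}$ and $B\ge1$. There is an offline algorithm that runs in time $\operatorname{poly}(n,B,1/\varepsilon)$ and, for every $f\colon2^N\to[-1,1]$, returns $h$ with*
$$\mathbb E\,\|f-h\|_p\le\inf\{\|f-g\|_p:\ g\text{ real},\ \|g\|_\otimes\le B\}+\varepsilon.$$
*For $B=97$, the infimum ranges over a class containing every SCMM function with values in $[-1,1]$.*

The case $p=1$ adds a boosting step in the style of Kalai and Kanade [18]. The theorem also covers two other error measures relevant to [1]. One weights all cardinalities equally, as the Shapley value does, and the other is multiplicative.

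**Corollary 7.** *Let $f\in\mathbb{SCMM}^n$.*

1. *If $|f|\le1$, then in time $\operatorname{poly}(n,1/\varepsilon)$ one can find $h$ such that, for every $s$, the expected average of $|f-h|$ over the subsets of size $s$ is at most $\varepsilon$.*
2. *If $f$ is monotone and $P$ is a product distribution, then in time $\operatorname{poly}(n,1/\gamma,1/\delta)$ one can find $h$ with $\Pr[\,|h(S)-f(S)|>\gamma f(S)\,]\le\delta$. The probability is over the algorithm and $S\sim P$.*

Gopalan, Kalai and Klivans [12] asked whether halfspaces can be learned agnostically with queries under the uniform distribution. An affirmative answer is a by-product of Theorem 6.

**Corollary 8.** *Given query access to any $f\colon2^N\to\{0,1\}$ and a product distribution, one can find in time $\operatorname{poly}(n,1/\varepsilon)$ a Boolean function whose expected disagreement with $f$ exceeds that of the best halfspace by at most $\varepsilon$.*

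## 5 Comparison with Random Queries

Under the uniform distribution, each subset queried by Sweep is uniformly random. The algorithm differs from the random baseline of [1] in that its subsets come in correlated pairs. The next theorem indicates that this difference is essential for the running time.

A *statistical query* with tolerance $\tau$ returns $\mathbb E_S[\phi(S,f(S))]$ up to error $\tau$, for a chosen $\phi$ with values in $[-1,1]$. Such queries model methods that use random subsets only through averages, including the estimation of Fourier coefficients.

**Theorem 9.** *Consider learning monotone SCMM functions with values in $[0,1]$ to error $\|f-h\|_1\le\varepsilon$, with probability at least $2/3$.*

1. *Let $d=\min\{n,\varepsilon^{-1/2}\}$ be large. Every statistical query algorithm needs $2^{\Omega(d)}$ queries or tolerance $2^{-\Omega(d)}$.*
2. *If an algorithm using only independent uniform subsets runs in time $\operatorname{poly}(n,1/\varepsilon)$, then decision trees with $s$ leaves can be learned to error $\delta$ from uniform examples in time $\operatorname{poly}(n,s,1/\delta)$.*

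Part 1 is unconditional. The conclusion of part 2 would give a polynomial-time learner for functions of $O(\log n)$ variables, contrary to the hardness assumption of Blum, Furst, Kearns and Lipton [20].

## 6 Conclusion

The whole SCMM class can be learned to small additive error in fully polynomial time, whereas the submodular, XOS and subadditive classes cannot. This requires neither a prior nor online selection, and it cannot be achieved by driving the divergence to zero. Our polynomial bounds have large exponents, and we make no claim about the very small budgets tested in [1]. The output is also not itself an SCMM function. Whether an SCMM approximation can be found in polynomial time remains open.

## A Proofs of Results

Throughout, $\mathrm i$ is the imaginary unit.

### A.1 Proof of Proposition 1

The tent function $\Lambda(z)=\max\{0,1-|z|\}$ is the characteristic function of the Fejér probability density:
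$$\Lambda(z)=\int_{\mathbb R}e^{\mathrm i\xi z}\,\frac{1-\cos\xi}{\pi\xi^2}\,d\xi.$$
If $L$ is a real affine function of $x$, then $e^{\mathrm i\xi L}\in\mathcal P$. Since $\operatorname{conv}\mathcal P$ is compact, it follows that $\|\Lambda\circ L\|_\otimes\le1$.

A piecewise linear concave function on $[0,\infty)$ that vanishes at $0$ is a linear function plus a non-negative combination of functions $\min\{\theta,z\}$ with $\theta>0$. After rescaling,
$$f(S)=a(S)+\sum_tc_t\min\{1,w_t(S)\},$$
with $a$ additive, $c_t\ge0$ and $w_t\ge0$. Capping the entries of $w_t$ at $1$ changes nothing. Terms that then have $w_t(N)\le1$ are additive, and we move them into $a$. For each remaining term put $\delta_t=w_t(N)-1>0$ and $\mu_t=\min\{1,\delta_t\}$. We have
$$\min\{1,w_t(S)\}=1-\Lambda(w_t(S))=w_t(S)-\delta_t\,\Lambda\big(w_t(N\setminus S)/\delta_t\big).$$
Use the first expression if $\delta_t\ge1$ and the second otherwise. This gives affine functions $L,L_t$ with
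$$f=L-\sum_tc_t\mu_t\,\Lambda\circ L_t. \tag{3}$$

We next bound $\sum_tc_t\mu_t$. For every $T\subseteq N$,
$$3\ge f(T)+f(N\setminus T)-f(N)=\sum_tc_t\min\{\mu_t,\ w_t(T),\ w_t(N\setminus T)\}. \tag{4}$$
Fix $t$, and let $I$ be an inclusion-minimal set with $w_t(I)\ge\mu_t/2$. Either $I$ is a singleton, or it splits into two sets of weight below $\mu_t/2$. In both cases $w_t(I)\le1$, so $I'=N\setminus I$ has weight at least $\delta_t\ge\mu_t$.

For uniform $T$, the events $w_t(I\cap T)\ge w_t(I)/2$ and $w_t(I'\setminus T)\ge w_t(I')/2$ are independent, and each has probability at least $1/2$ by symmetry. When both hold, the minimum in (4) is at least $\mu_t/4$. Taking expectations in (4) gives $\sum_tc_t\mu_t\le48$.

By (3), $|L|\le49$ everywhere. Expand $L$ in the product functions $1,(-1)^{x_1},\dots,(-1)^{x_n}$. The absolute values of its coefficients sum to $\max|L|$, so $\|L\|_\otimes\le49$. Hence $\|f\|_\otimes\le97$. ∎

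### A.2 Proof of Proposition 2

The second differences of $z\mapsto\psi(z)-2z^2$ are at most $4-4=0$, so this function is concave on the integers. For $i\ne j$, the function $-x_ix_j=\min\{1,x_i+x_j\}-x_i-x_j$ is SCMM. The function in the statement equals
$$\big[\psi(w(S))-\psi(0)-2w(S)^2\big]+2\sum_iw_i^2x_i-4\sum_{\{i,j\}\subseteq A}(q^2-w_iw_j)\,x_ix_j,$$
where the last sum is over two-element sets. All three parts are SCMM. ∎

### A.3 Proof of Theorem 3

**Lemma 10.** *Let $\sigma\in\{\pm1\}^N$, let $\xi$ be a positive integer, and put $\varphi=\pi\xi/(2n)$. For every complex $\zeta$ with $|\zeta|\le1$, the function*
$$T\mapsto\operatorname{Re}\big(\zeta e^{\mathrm i\varphi\sigma(T)}\big)-\operatorname{Re}\zeta-700\,\xi^8\,Q(T)/n^2$$
*is SCMM.*

*Proof.* Since $-x_ix_j$ is SCMM, it suffices to prove the claim with a smaller multiple of each $x_ix_j$ subtracted.

Suppose first that $\xi^2>n$. Put $q=4n$, and let $w_i\in\{1,q-1\}$ be congruent to $\sigma_i$ modulo $q$. As $\varphi q=2\pi\xi$, we have $e^{\mathrm i\varphi\sigma(T)}=e^{\mathrm i\varphi w(T)}$. Proposition 2 applies with $A=N$, and $4q^2=64n^2\le64\xi^8/n^2$.

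Now suppose that $\xi^2\le n$. Put $q=4\xi$ and $\beta=2\pi/q$, so that $\varphi\le\beta\le\pi/2$. Let $\alpha=(e^{\mathrm i\varphi}-1)/(e^{\mathrm i\beta}-1)$. Then
$$|\alpha|=\frac{\sin(\varphi/2)}{\sin(\beta/2)}\le\frac{2\xi^2}{n},\qquad
|\alpha|+|1-\alpha|=\cos\frac\varphi2+\tan\frac\beta4\,\sin\frac\varphi2\le1+\frac{\beta\varphi}{4}\le1+\frac1n.$$
Set $\alpha_i=\alpha$ if $\sigma_i=1$ and $\alpha_i=\bar\alpha$ otherwise. For both values of $x_i$,
$$e^{\mathrm i\varphi\sigma_ix_i}=(1-\alpha_i)+\alpha_ie^{\mathrm i\beta\sigma_ix_i}.$$
Multiplying over $i$ gives
$$e^{\mathrm i\varphi\sigma(T)}=\sum_{A\subseteq N}c_A\,e^{\mathrm i\beta w_A(T)},\qquad c_A=\prod_{i\in A}\alpha_i\prod_{i\notin A}(1-\alpha_i).$$
Here $w_A$ vanishes outside $A$, and on $A$ its entries lie in $\{1,q-1\}$ and are congruent to those of $\sigma$ modulo $q$.

Apply Proposition 2, scaled by $|c_A|$, to each $\operatorname{Re}(\zeta c_Ae^{\mathrm i\beta w_A(T)})$, and sum over $A$. The subtracted quadratic function is $4q^2\sum_A|c_A|Q_A$. Its coefficient of $x_ix_j$ is
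$$4q^2|\alpha|^2\big(|\alpha|+|1-\alpha|\big)^{n-2}\le256e\,\xi^6/n^2\le700\,\xi^8/n^2.\qquad∎$$

*Proof of Theorem 3.* Fix an infinitely differentiable $u\colon\mathbb R\to[0,1]$ of period $4$ that equals $0$ on $[-1/8,1/8]$ and $1$ on $[1/4,1]$. Write
$$u(z)=u_0+\operatorname{Re}\sum_{\xi\ge1}u_\xi e^{\mathrm i\pi\xi z/2}.$$
By smoothness, $C=700\sum_{\xi\ge1}|u_\xi|\xi^8$ is finite. At the points $z=\sigma(T)/n$, frequencies congruent modulo $4n$ coincide. Replacing each frequency by its least positive residue turns the series into a finite sum and does not increase $\sum|u_\xi|\xi^8$. Since $u(0)=0$, Lemma 10 shows that both functions
$$T\mapsto\pm u(\sigma(T)/n)-C\,Q(T)/n^2$$
are SCMM.

Let $c=\min\{1/8,\ 1/(2C),\ 1/(2\max|u'|)\}$. For $S\subseteq N$, let $\sigma_S$ equal $1$ on $S$ and $-1$ elsewhere, and define
$$f_S^\pm(T)=f_0(T)\pm c\,u(\sigma_S(T)/n).$$
These functions are SCMM because $cC\le1/2$. The perturbation changes each marginal value by at most $1/(2n)$, so they are monotone. Their values lie in $[0,1]$, since they vanish at $\emptyset$ and are at most $7/8+c$ at $N$.

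Fix any family $\mathcal K$ with $|\mathcal K|\le e^{n/200}$. Call $S$ *hidden* if $|S|\ge n/4$ and $|\sigma_S(T)|\le n/8$ for all $T\in\mathcal K$. By Hoeffding's inequality, a uniform $S$ fails to be hidden with probability at most
$$e^{-n/8}+2e^{n/200}e^{-n/128}=o(1).$$
For hidden $S$, both $f_S^\pm$ agree with $f_0$ on $\mathcal K$, while $f_S^\pm(S)=f_0(S)\pm c$. Thus $\Delta_{f_0}(\mathcal K)\ge(2-o(1))c$, which proves part 1.

For part 2, fix the random choices of the algorithm and let $\mathcal K$ be the family it queries on $f_0$. For hidden $S$, it returns the same $h$ on $f_S^+$ and $f_S^-$. It therefore errs by at least $c$ at $S$ on one of them. Averaging over $S$, the sign and the random choices gives the claim. ∎

### A.4 Proof of Proposition 4

We use the notation of Appendix B.

*Discarded directions are light.* Fix step $j$ and condition on the earlier steps. Define
$$v(y)=\mathbb E_x[F(x,y)u(x)],\qquad M=\mathbb E_y[v(y)v(y)^\top].$$
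The matrix $M$ is positive semidefinite. The entries of $u$ are orthonormal, so Bessel's inequality gives $\operatorname{tr}M\le\|F\|_2^2\le1$. Hence $\|M\|_{\mathrm{Fr}}\le1$, and every eigenvalue of $M$ after the $r$ largest is at most $1/r$.

Each sampled matrix $F(x,y)F(x',y)u(x)u(x')^\top$ has mean $M$. Its expected squared Frobenius norm is at most $(\mathbb E|u(x)|^2)^2\le4r^2$. Symmetrizing and rescaling are projections onto convex sets containing $M$, so they do not increase the distance to $M$. Therefore
$$\mathbb E\|\widehat M-M\|_{\mathrm{Fr}}\le2r/\sqrt m=1/r.$$

Let $\widetilde M$ be obtained from $\widehat M$ by deleting the off-diagonal entries in the basis found by Jacobi's method, and let $e_j=\|\widetilde M-M\|_{\mathrm{Fr}}$. Then $\mathbb Ee_j\le2/r$. By Weyl's inequality, the discarded eigenvalues of $\widetilde M$ are at most $1/r+e_j$. Put $\lambda_j=1/r+2e_j$, so that $\mathbb E\lambda_j\le5/r$.

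Let $z$ be a complex linear combination of discarded eigenvectors. Then $z^*Mz\le\lambda_j|z|^2$. For the function $\rho=z^\top u$, this says
$$\mathbb E_y\big|\mathbb E_x[F(x,y)\rho(x)]\big|^2\le\lambda_j\|\rho\|_2^2. \tag{5}$$

*Following a product function through the sweep.* Write $g\in\mathcal P_J$ as $g_1\cdots g_b$, where $g_j$ lies in the complex span of $E_j$ and $|g_j|\le1$. Projections act separately on real and imaginary parts. Put $\gamma_0=1$, let $\gamma_j$ be the projection of $\gamma_{j-1}g_j$ onto $V_j$, and let $\rho_j=\gamma_{j-1}g_j-\gamma_j$.

The function $\rho_j$ is a combination of the directions discarded in step $j$. Moreover,
$$\|\gamma_j\|_2^2+\|\rho_j\|_2^2=\|\gamma_{j-1}g_j\|_2^2\le\|\gamma_{j-1}\|_2^2,$$
so $\sum_j\|\rho_j\|_2^2\le1$. Telescoping gives
$$g=\gamma_b+\sum_{j=1}^b\rho_j\,g_{j+1}\cdots g_b.$$

Every function in $V_b$ is a sum of products of a function in $V_j$ with a function of the later blocks. Since $\rho_j\perp V_j$ and the blocks are independent, the $j$-th summand is orthogonal to $V_b$. Thus $\Pi g=\gamma_b$. By (5) and two applications of the Cauchy–Schwarz inequality,
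$$|\langle F-\Pi F,g\rangle|=|\langle F,g-\Pi g\rangle|\le\sum_j\sqrt{\lambda_j}\,\|\rho_j\|_2\le\Big(\sum_j\lambda_j\Big)^{1/2}.$$
The right side does not depend on $g$. Hence $\mathbb E\omega^2\le5b/r\le\eta^2$.

*The final estimate.* Each of the at most $r$ coefficients of $\Pi F$ is estimated without bias and with variance at most $1/m$. So $\mathbb E\|h-\Pi F\|_2^2\le r/m\le\eta^2$, which completes (1).

For (2), put $R=F-\Pi F$. Then
$$\|R\|_2^2=\langle R,F-g\rangle+\langle R,g\rangle\le\|R\|_2\|F-g\|_2+B\omega,$$
and so $\|R\|_2\le\|F-g\|_2+\sqrt{B\omega}$. Take $Z=\sqrt{B\omega}+\|h-\Pi F\|_2$. By (1) and Jensen's inequality, $\mathbb EZ\le\sqrt{B\eta}+\eta\le2\sqrt{B\eta}$.

*Cost.* There are $(2b+1)m=O(b^5/\eta^8)$ queries, and their distribution is determined by $P$, the blocks and $\eta$. Each basis is stored as a matrix of size at most $r\times2r$ that expresses it through the previous basis and the basis of $E_j$. It can therefore be evaluated with $O(br^2)$ operations. Each Jacobi rotation eliminates the largest off-diagonal entry and shrinks the squared off-diagonal norm by a factor $1-\Omega(r^{-2})$. Thus $O(r^2\log r)$ rotations suffice in each step. ∎

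### A.5 Proof of Theorem 5

We use the following result of Feldman and Vondrák [6, Corollary 5.11]. Given $\operatorname{poly}(1/\varepsilon')\log n$ uniform examples of a submodular function with values in $[0,1]$, one can find in time $\operatorname{poly}(n,1/\varepsilon')$, with probability at least $5/6$, a set $J$ of size $\tilde O(\varepsilon'^{-6})$ such that the function is within $\varepsilon'$ in $\|\cdot\|_2$ of a function depending only on $J$.

Apply it to $(1+f)/2$ with $\varepsilon'=\varepsilon/4$, and let the integer $s=\operatorname{poly}(1/\varepsilon)$ be the resulting bound on $|J|$. The conditional expectation $g=\mathbb E[f\mid x_J]$ is the closest function to $f$ that depends only on $J$. So, on success, $\|f-g\|_2\le\varepsilon/2$. Conditional expectation maps $\mathcal P$ into $\mathcal P_J$, and Proposition 1 gives $g\in97\cdot\operatorname{conv}\mathcal P_J$.

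Independently, assign each element to one of $b=6s^2$ blocks uniformly at random. Two elements of $J$ share a block with probability at most $s^2/(2b)=1/12$. If this happens, return $0$. Otherwise run Sweep on $f$, with $\eta$ chosen so that $2\sqrt{97\eta}=\varepsilon/24$. By Markov's inequality, $Z>\varepsilon/2$ with probability at most $1/12$. By (2), $\|f-h\|_2\le\varepsilon$ with probability at least $1-\frac16-\frac1{12}-\frac1{12}=\frac23$.

Sweep makes $\operatorname{poly}(1/\varepsilon)$ queries here. They do not depend on $J$, so they can be drawn in advance together with the uniform examples. ∎

### A.6 Proof of Theorem 6

Use singleton blocks and $J=N$. For $p=2$, the claim is (2) with $\eta=\varepsilon^2/(4B)$.

For $p=1$, let $\ell(z)=z^2/(2\varepsilon)$ if $|z|\le\varepsilon$, and $\ell(z)=|z|-\varepsilon/2$ otherwise. This function is convex and satisfies $|z|-\varepsilon/2\le\ell(z)\le|z|$. Its derivative takes values in $[-1,1]$ and is $1/\varepsilon$-Lipschitz. Put
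$$\Phi(h)=\mathbb E_{S\sim P}\,\ell(f(S)-h(S)),\qquad\eta=\Big(\frac{\varepsilon}{14B}\Big)^2,\qquad k=\Big\lceil\frac8{\varepsilon\eta}\Big\rceil.$$

Start from $h_0=0$. In round $t=0,\dots,k-1$, let $F_t=\ell'(f-h_t)$. One value of $F_t$ costs one query to $f$. Run Sweep on $F_t$ with fresh subsets, obtaining an output $v_t$ with associated $\Pi_t$ and $\omega_t$. Estimate $a_t=\langle F_t,h_t\rangle$ by its empirical mean $\hat a_t$ over $\lceil\eta^{-2}\rceil$ fresh subsets. Set
$$d_t=v_t+\hat a_th_t,\qquad h_{t+1}=\operatorname{clip}_{[-1,1]}\big(h_t+\tfrac\varepsilon4d_t\big).$$
Return $h_t$ for a uniformly random $t\in\{0,\dots,k-1\}$. All subsets can be drawn in advance, and the recursion evaluates $h_t$ in polynomial time.

Put $G_t=\|\Pi_tF_t\|_2^2+a_t^2$, and write $d_t=d_t^*+\nu_t$ with $d_t^*=\Pi_tF_t+a_th_t$. Using $|h_t|\le1$ and (1),
$$\langle F_t,d_t^*\rangle=G_t,\qquad\|d_t^*\|_2^2\le2G_t,\qquad\mathbb E\|\nu_t\|_2^2\le4\eta^2.$$
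Clipping does not increase $\Phi$, because $|f|\le1$. The Lipschitz bound on $\ell'$ therefore gives
$$\Phi(h_{t+1})\le\Phi(h_t)-\tfrac\varepsilon4\langle F_t,d_t\rangle+\tfrac{\varepsilon}{32}\|d_t\|_2^2\le\Phi(h_t)-\tfrac\varepsilon8G_t+\tfrac\varepsilon4\big(\|\nu_t\|_2+\tfrac14\|\nu_t\|_2^2\big).$$
The last bracket has expectation at most $3\eta$. Since $\Phi(h_0)\le1$ and $\Phi\ge0$, summing over the rounds yields
$$\frac1k\sum_t\mathbb EG_t\le\frac8{\varepsilon k}+6\eta\le7\eta.$$

Let $g$ be real with $\|g\|_\otimes\le B$, so that also $\|g\|_2\le B$. By convexity,
$$\Phi(h_t)-\Phi(g)\le\langle F_t,g-h_t\rangle\le B\|\Pi_tF_t\|_2+B\omega_t+|a_t|\le(B+1)\sqrt{G_t}+B\omega_t.$$
Averaging over $t$ and taking expectations, the returned $h$ satisfies
$$\mathbb E\|f-h\|_1-\|f-g\|_1\le\tfrac\varepsilon2+(B+1)\sqrt{7\eta}+B\eta\le\tfrac\varepsilon2+7B\sqrt\eta=\varepsilon.\qquad∎$$

### A.7 Proofs of Corollaries 7 and 8

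*Corollary 7, part 1.* Query $\emptyset$ and $N$ directly. For $0<s<n$, take $p_i=s/n$ for all $i$. Then $s$ is a mode of $|S|$, so it has probability at least $1/(n+1)$, and $S$ is uniform given its size. Apply Theorem 6 with accuracy $\varepsilon/(n+1)$, and use the result on the subsets of size $s$.

*Part 2.* Query the singletons and relabel so that $f(\{1\})\ge\dots\ge f(\{n\})$. Put $h(\emptyset)=0$. If $\min S=i$, monotonicity and subadditivity give $f(\{i\})\le f(S)\le nf(\{i\})$. When $f(\{i\})=0$, this determines $f(S)$. Otherwise, the function
$$T\mapsto\frac{f(T\cup\{i\})-f(\{i\})}{nf(\{i\})},\qquad T\subseteq\{i+1,\dots,n\},$$
is SCMM with values in $[0,1]$. Learn it to expected $\|\cdot\|_1$-error $\gamma\delta/n$ by Theorem 6, and undo the rescaling to define $h$ on the sets with $\min S=i$. Conditioned on $\min S=i$, Markov's inequality shows that the error exceeds $\gamma f(\{i\})$ with probability at most $\delta$. ∎

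*Corollary 8.* Every halfspace on $\{0,1\}^n$ has a representation with integer weights $w_i$ of absolute value $2^{O(n\log n)}$ [21]. Take $q=2\sum_i|w_i|+2$. The halfspace is then the indicator of an interval of $\mathbb Z_q$, evaluated at $w(S)$.

The Fourier coefficient of an interval at frequency $0<|\xi|\le q/2$ is $O(1/|\xi|)$, and each character $e^{2\pi\mathrm i\xi w(S)/q}$ lies in $\mathcal P$. Hence the halfspace has product norm $O(\log q)=O(n\log n)$. Apply Theorem 6 with $p=1$, and threshold $h$ at a uniformly random point of $[0,1]$. The expected disagreement with $f$ is at most $\mathbb E\|f-h\|_1$. ∎

### A.8 Proof of Theorem 9

Let $F\colon2^N\to\{0,1\}$ satisfy $F(\emptyset)=0$ and
$$F(S)=\sum_A\hat F(A)(-1)^{|S\cap A|},\qquad\sum_A|\hat F(A)|\le s,$$
where $s\ge1$. Apply Proposition 2 with $q=1$ to each term. Since $Q_A-Q$ and $-Q$ are SCMM, so is $F-4sQ$. Therefore
$$f=f_0+\frac{F}{8sn^2}$$
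is SCMM. It is monotone with values in $[0,1]$, by the bounds on $f_0$ in Section 3.2.

Examples and statistical queries for $f$ can be simulated from those for $F$. If $\|f-h\|_1\le\delta/(16sn^2)$, then thresholding $8sn^2(h-f_0)$ at $1/2$ recovers $F$ on all but a $\delta$ fraction of the subsets.

For part 1, carry out this construction on $n'=\min\{n,\lfloor\varepsilon^{-1/2}/8\rfloor\}$ elements, leaving the others irrelevant. Let $F$ be a parity, so that $s=1$. A learner for $f$ then learns the $2^{n'}$ parities to error $1/4$. By [19], this takes $2^{\Omega(n')}$ statistical queries or tolerance $2^{-\Omega(n')}$.

For part 2, a decision tree with $s$ leaves is a sum of at most $s$ indicators of subcubes. The absolute Fourier coefficients of each indicator sum to $1$. One of $F$ and $1-F$ vanishes at $\emptyset$, and the construction applies to it. Run the learner for both choices within its time bound, and keep the hypothesis that performs better on fresh examples. ∎

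## B Pseudocode for Sweep

**Input:** query access to $F\colon2^N\to[-1,1]$, a product distribution $P$, blocks $N_1,\dots,N_b$, a set $J$ with at most one element in each block, and $\eta\in(0,1]$.

1. Set $r=\lceil5b/\eta^2\rceil$ and $m=4r^4$. Let $V_0$ be spanned by the constant $1$.
2. For $j=1,\dots,b$:
   1. If $J\cap N_j=\{i\}$, let $E_j$ have the orthonormal basis $1,\ (x_i-p_i)/\sqrt{p_i(1-p_i)}$. Otherwise let $E_j$ have the basis $1$.
   2. Let $u$ be the column vector of all products of a basis function of $V_{j-1}$ with a basis function of $E_j$. It has at most $2r$ entries, and they are orthonormal.
   3. Draw $m$ fresh triples $(x,x',y)$ with independent components. Here $x$ and $x'$ follow $P$ on $N_1\cup\dots\cup N_j$, and $y$ follows $P$ on the remaining blocks. Query $F(x,y)$ and $F(x',y)$.
   4. Let $\widehat M$ be the symmetric part of the average of $F(x,y)F(x',y)\,u(x)u(x')^\top$. If its Frobenius norm exceeds $1$, rescale it to norm $1$.
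   5. By Jacobi's method, find an orthonormal basis in which the off-diagonal part of $\widehat M$ has Frobenius norm at most $1/r$.
   6. Keep the $r$ basis vectors $z$ with the largest values of $z^\top\widehat Mz$, or all of them if there are at most $r$. The functions $z^\top u$ form the orthonormal basis of $V_j$.
3. Query $m$ fresh subsets drawn from $P$. For each basis function $\phi$ of $V_b$, let $\hat c_\phi$ be the empirical mean of $F\phi$.
4. **Return** $h=\sum_\phi\hat c_\phi\,\phi$.
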